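# How many kernel sums does a local L-estimator need?

Claude

*Autonomous unpublished manuscript*

A local L-estimator of regression can be computed from the values of an estimated conditional distribution function on an integration grid. Each value is a kernel sum of Nadaraya-Watson type. We determine how many such sums are needed to retain root-$N$ accuracy, where $N$ is the local sample size. We consider independent data, a fixed point, undersmoothing bandwidths, and a regressor kernel with a sloped part, such as the quartic kernel. Accuracy is required uniformly over compactly supported densities that have $r\ge2$ bounded derivatives and stay away from zero in the untrimmed range.

Grid methods need order $N^{1/(2r+3)}$ nodes. If the sums may have arbitrary coefficients, chosen adaptively and at random, the order is $N^{1/(4r+5)}$ for every continuously differentiable score supported inside $(0,1)$, and $\log\log N$ for trimmed means. Each order is established by matching upper and lower bounds. The main tool is an invariance principle, in total variation, for adaptive linear measurements made in exact arithmetic.

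*Keywords:* nonparametric regression, L-estimation, numerical integration, lower bounds, invariance principle

*JEL Classification:* C14, C63

## 1 Introduction

Local L-estimators, such as local trimmed means, are robust alternatives to the Nadaraya-Watson (NW) estimator. Boente and Fraiman (1994) built them from the empirical conditional distribution function (cdf). Čížek, Tamine, and Härdle (2006), henceforth CTH, smooth this cdf in the response direction and argue that smoothing saves computation, because the cdf is then needed at only $k$ quadrature nodes. Balancing the error of a rule of order $m$ against the sampling error, they arrive at $k$ of order $N^{1/(2m)}$, where $N=nh_x^d$. They also remark that NW, which needs only a numerator and a denominator, remains the faster method.

We find how far this saving can be pushed, under the assumptions of Section 3: independent data, a density with $r\ge2$ bounded derivatives that is bounded below in the untrimmed range, undersmoothing, and a regressor kernel with a sloped part. No grid method is uniformly root-$N$ accurate with $o(N^{1/(2r+3)})$ nodes. For continuously differentiable scores, one additional kernel sum of a different kind lowers the requirement to $N^{1/(4r+5)}$. Our main result is that no procedure based on kernel sums at the given point and bandwidth can do better. For trimmed means, the exact order is $\log\log N$.

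The upper bounds combine familiar devices: Monte Carlo integration of an interpolation residual (Bakhvalov, 1959), first-order correction of a plug-in functional (see Bickel and Ritov, 1988), and Newton's method. The lower bound for grids adapts Bakhvalov's argument. Related bounds for nonlinear functionals computed from function values are due to Heinrich (2018) and Blanchet et al. (2023). General linear measurements of an unknown function or vector are studied in information-based complexity (Traub, Wasilkowski, and Woźniakowski, 1988; Krieg, Novak, and Ullrich, 2024) and in sketching. In particular, Ganguly and Woodruff (2018) give sharp bounds for sketching a Euclidean norm, and Price and Woodruff (2013) prove a doubly logarithmic bound for adaptive sparse recovery.

These results on general measurements do not apply here, because a kernel sum is computed from the sample and a single real number can encode a whole sample. With the uniform kernel, one sum does suffice for every L-estimator (Section 2.2). The closest work we know on this obstacle is by Gribelyuk et al. (2025), who transfer sketching lower bounds to discrete inputs for sketch matrices with polynomially bounded integer entries. We place no restriction on the coefficients and let each sum depend on the earlier answers. We show that the randomness of the kernel weights is then enough to make $k$ kernel sums hardly more informative than $k$ linear functionals of the unknown density. We are not aware of an earlier result of this kind, or of an earlier lower bound on the number of sums needed for local L-estimation.

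Section 2 defines the estimators and the admissible procedures. Section 3 states the invariance principle and the bounds for general procedures, and Section 4 compares them with grid methods. All proofs are collected in Appendix A.

## 2 Local L-estimates and their computation

The estimator to be computed is recalled in Section 2.1. The measure of cost is introduced in Section 2.2.

### 2.1 *Model definition*

We observe $(X_i,Y_i)\in[-1,1]^d\times[0,1]$, $i=1,\dots,n$, and estimate at the point $x=0$. Let $F$ be the cdf of $Y$ given $X=0$. Let $J\ge0$ be a score function with integral one that vanishes outside $[a,1-a]$, where $a>0$. Put $\Phi(u)=\int_0^uJ$ and

$$T(G)=2-\int_{-1}^{2}\Phi\{G(y)\}\,dy. \tag{1}$$

Integration by parts shows that $m_L=T(F)$ is the conditional L-functional $\int yJ\{F(y)\}\,dF(y)$.

Given kernels $K_x$ on $\mathbb R^d$ and $K$ on $\mathbb R$, write $K_I(t)=\int_{-\infty}^tK$ and

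$$W_i=K_x(-X_i/h_x),\qquad \hat F(y)=\frac{\sum_iW_iK_I\{(y-Y_i)/h_y\}}{\sum_iW_i},\qquad \hat m_L=T(\hat F). \tag{2}$$

For $0<h_y<1$, this is the smoothed L-estimator of CTH. We also allow $h_y=0$, in which case the factor $K_I\{\cdot\}$ means $1\{Y_i\le y\}$ and $\hat m_L$ is the L-functional of the empirical cdf.

### 2.2 *Procedures based on kernel sums*

A *$k$-step linear algorithm* acts on an unknown vector $w$. At step $j=1,\dots,k$, it chooses a vector $z_j$ and receives the exact value $\langle z_j,w\rangle$. Each $z_j$, and the final output, may be any measurable function of a random seed and the answers received so far.

A *$k$-sum procedure* $\check m$ is given $Y_1,\dots,Y_n$ and then applies to $W=(W_1,\dots,W_n)$ a $k$-step linear algorithm, which may depend on these responses. Each answer $\sum_iW_iz_{ji}$ is thus an NW numerator with pseudo-responses $z_{ji}$. All other computation is free. This covers quadrature of $\hat F$, bisection, iterative reweighting, series expansions, and smoothing of the response with any kernel and bandwidth.

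A *$k$-node grid procedure* sees the data only through $\hat F(y)$ and, if $h_y>0$, $\hat F'(y)$ at $k$ points $y$. The points may be chosen adaptively and at random. The implementation in CTH is of this type. Every such procedure is a $(2k+1)$-sum procedure.

The number of sums is the relevant cost when the regressors are accessed through a linear smoother. It is not a count of arithmetic operations: with access to the individual weights, sorting gives the empirical estimator at one point in $O(n\log n)$ operations.

Some condition on $K_x$ is indispensable for a lower bound. If $K_x$ is the uniform kernel, the single sum with $z_i=2^i$ identifies the observations in the window, and hence determines $\hat m_L$.

## 3 Asymptotic analysis

We work under the following assumptions, in which $r\ge2$ is an integer.

**A1:** The observations are independent and identically distributed.

**A2:** Their density belongs to the following class $\mathcal P$. On $[-1,1]^d\times\mathbb R$, it has continuous partial derivatives of orders $0,\dots,r$, all bounded by $B$. The density of $X$ is at least $1/B$ on $[-1,1]^d$. Finally, $F'(y)\ge1/B$ whenever $a/2\le F(y)\le1-a/2$. Here $B$ is any fixed constant exceeding some $B_0(a,d,r)$.

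**A3:** The kernels $K_x$ and $K$ are bounded and supported in $[-1,1]^d$ and $[-1,1]$, respectively. They integrate to one and have vanishing moments of degrees $1,\dots,r-1$.

**A4:** On some nonempty open set, $K_x$ is continuously differentiable with nonzero gradient.

**A5:** The bandwidths are nonrandom, $N=nh_x^d\to\infty$, and $N^{1/2}\max(h_x,h_y)^r\to0$.

Assumption A4 holds for the quartic, Epanechnikov, and triangular kernels, their products, and their higher-order polynomial versions. We call $J$ a *smooth score* if it is continuously differentiable on $\mathbb R$. We call it a *step score* if it is piecewise constant with finitely many jumps, as for the trimmed mean.

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$, $k$, or the density. The symbols $O_p$ and $o_p$ are uniform over $\mathcal P$. A standard argument, given in Appendix A.3, yields

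$$\Delta:=\sup_y|\hat F(y)-F(y)|=O_p(N^{-1/2}),\qquad \hat m_L-m_L=O_p(N^{-1/2}). \tag{3}$$

We begin with the invariance principle, which does not use A1 to A5.

**LEMMA 3.1** *Let $W$ and $W'$ be random vectors in $\mathbb R^n$ with independent coordinates, whose laws are $\nu_i$ and $\nu_i'$. Suppose that, for each $i$, these two laws have the same mean and both dominate the measure $\varepsilon\,\mathcal N(u_0,\sigma^2)$, where $\varepsilon,\sigma>0$. Put*

$$\kappa=\max_i\int\Big\{1+\frac{(u-u_0)^2}{\sigma^2}\Big\}\,|\nu_i-\nu_i'|(du).$$

*Then the outputs of any $k$-step linear algorithm on $W$ and on $W'$ are within total variation distance $14k\kappa/\varepsilon$.*

Proof: See Appendix A.1.

The bound does not involve $n$, and the laws may have atoms. Its order cannot be improved. To see this, take $\nu_i=(1-\varepsilon)\delta_0+\varepsilon\mathcal N(0,1)$ with $\kappa\le\varepsilon\le1/2$, and obtain $\nu_i'$ by moving mass $\kappa/6$ from $0$ to each of $\pm1$. Sum over $k$ disjoint blocks of $\lfloor1/\varepsilon\rfloor$ coordinates. An answer equal to $\pm1$ has probability zero for $W$, and it occurs with probability of order $\min(1,k\kappa/\varepsilon)$ for $W'$.

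Next, we describe the densities used in the lower bounds. Fix an infinitely differentiable density $f_0$, supported in $[0,1]$, whose cdf satisfies $F_0(y)=y$ on $[a/4,1-a/4]$. Fix an infinitely differentiable $\chi:[-1,1]^d\to[-1,1]$ that integrates to zero and equals one near the origin. For $H\in C^{r+1}$ supported in $[a/2,1-a/2]$ with $\|H'\|_\infty\le1/2$, let

$$f_H(x,y)=2^{-d}\{f_0(y)+\chi(x)H'(y)\}. \tag{4}$$

Under $f_H$, the regressor is uniform, $Y$ has density $f_0$, and $F=F_0+H$. In particular, the responses alone carry no information about $H$. We choose $B_0$ so that $f_H\in\mathcal P$ whenever, in addition, the derivatives of $H$ up to order $r+1$ are bounded by one.

**LEMMA 3.2** *Assume A1 and A3 to A5, and let $n$ be large. Let $H_\xi=\sum_{l=1}^M\xi_lH_l$, where the $H_l\in C^{r+1}$ are supported in $[a/2,1-a/2]$. For every $k$-sum procedure, there is a $k$-step linear algorithm on $\mathbb R^M$ with the following property. Whenever $\|H_\xi'\|_\infty\le\delta\le1/2$, its output on $\xi$ and the output of the procedure under $f_{H_\xi}$ are within total variation distance*

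$$Ck\delta(\log N)^{3/2}+N^{-1}.$$

*Neither $C$ nor the required size of $n$ depends on $M$ or on the $H_l$.*

Proof: See Appendix A.2.

Lemma 3.2 reduces the problem to one without sampling noise. This leads to the main result.

**THEOREM 3.3** *Assume A1 to A5, and let $J$ be a smooth score.*

*(i) For all large $n$, every $k\ge(\log N)^2$, and every $k$-sum procedure,*

$$\sup_{\mathcal P}P\big\{|\check m-m_L|\ge c\,k^{-(2r+5/2)}\big\}\ge c.$$

*(ii) If $k\to\infty$, there are $k$-sum procedures with*

$$\check m-\hat m_L=O_p\big(k^{-(2r+5/2)}+N^{-1}\big).$$

*If $J\in C^{r+1}$, all the sums can be specified before any of them is evaluated.*

Step scores are much cheaper, although no bounded number of sums suffices.

**THEOREM 3.4** *Assume A1 to A5, and let $J$ be a step score.*

*(i) Let $k\le c_0\log\log N$, where $c_0<1/\log(r+3)$. For every sequence of $k$-sum procedures and every $\epsilon>0$,*

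$$\sup_{\mathcal P}P\big\{|\check m-m_L|\ge N^{-\epsilon}\big\}\to1.$$

*(ii) There are procedures with $O(\log\log N)$ sums for which $\check m-\hat m_L=O_p(N^{-2/3})$.*

Proofs: See Appendices A.4 and A.5.

## 4 Computational comparison

We now compare these procedures with methods that only evaluate the cdf on a grid.

**THEOREM 4.1** *Assume A1 to A5, and let $J$ be a smooth score or a step score.*

*(i) If $kh_y\le c$, every $k$-node grid procedure satisfies*

$$\sup_{\mathcal P}P\big\{|\check m-m_L|\ge c\,k^{-(r+3/2)}\big\}\ge1/4.$$

*(ii) If $k\to\infty$, there are $k$-node grid procedures with*

$$\check m-\hat m_L=O_p\big\{k^{-(r+3/2)}+(kN)^{-1/2}\big\}.$$

Proof: See Appendix A.6.

Table 1. Critical number $k^*$ of nodes or sums under A1 to A5.

| Procedure | Score | $k^*$ | $k^*$ for $r=2$ |
|---|---|---|---|
| Grid | smooth or step | $N^{1/(2r+3)}$ | $N^{1/7}$ |
| Arbitrary kernel sums | smooth | $N^{1/(4r+5)}$ | $N^{1/13}$ |
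| Arbitrary kernel sums | step | $\log\log N$ | $\log\log N$ |

**COROLLARY 4.2** *Assume A1 to A5 and consider any row of Table 1. If $k/k^*\to\infty$, some procedure satisfies $\check m-\hat m_L=o_p(N^{-1/2})$. If $k/k^*\to0$, no procedure satisfies either $\check m-m_L=O_p(N^{-1/2})$ or $\check m-\hat m_L=O_p(N^{-1/2})$.*

Proof: See Appendix A.6.

*Quadrature rules.* The grid size $N^{1/(2m)}$ cannot be reduced indefinitely by raising the order $m$ of the rule. For $r=2$, Simpson's rule would suggest $N^{1/8}$ nodes. This is already too few for uniform root-$N$ accuracy, wherever the nodes are placed and however their values are combined.

*Smoothing of the response.* The orders in Table 1 are the same for all $h_y$ permitted by A5, including $h_y=0$. Measured in kernel sums, the saving is therefore equally available to the empirical estimator.

*Dependent data.* Independent samples are $\beta$-mixing, so the lower bounds also hold for classes of mixing processes that contain them. The upper bounds use A1 only through (3), and they remain valid for any dependent data that satisfy (3).

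## 5 Conclusion

Under A1 to A5, the number of kernel sums needed for a local L-estimate depends strongly on the shape of the score. A trimmed mean needs order $\log\log N$ sums. Any continuously differentiable score supported inside $(0,1)$ needs order $N^{1/(4r+5)}$, even with adaptive coefficients and exact arithmetic. Integration grids attain neither order. The bounds concern sums taken at one point with one regressor bandwidth, and they do not cover procedures that combine sums from several windows.

## Appendix A: Proofs

Write $s=r+1$. We use a standard fact about deterministic linear algorithms, which follows by conditioning on one answer at a time. If the input has a density, then its conditional law given the answers has density proportional to the restriction of that density to the affine subspace consistent with the answers. For a standard normal input, this law is normal, and its covariance is the projection onto the orthogonal complement of the measurement vectors.

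### A.1 *Proof of Lemma 3.1*

The proof is a continuous form of Lindeberg's replacement method. Splitting a smooth or normal component off each coordinate is a known device in limit theorems for fixed sums (Bally and Caramellino, 2016; Zhilova, 2020). Adaptivity is handled by a stopping argument and by leverages.

After an affine change of the coordinates, we may take $u_0=0$ and $\sigma=1$. Conditioning on the seed, we may take the algorithm to be deterministic. Let $\varphi\in[0,1]$ be a function of the answers.

For $t\in[0,1]$, let $P_t$ be the product of the laws $(1-t)\nu_i+t\nu_i'$. Realize $P_t$ by placing each index in a set $S$ independently with probability $\varepsilon$. Coordinates in $S$ are standard normal, and the others are drawn from the residual laws. With $\gamma_i=\nu_i'-\nu_i$,

$$\frac{d}{dt}E_t\varphi=\sum_i\int E_t[\varphi\text{ with coordinate }i\text{ set to }u]\,\gamma_i(du). \tag{5}$$

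Fix $i$. Condition on $S\setminus\{i\}$ and on all coordinates outside $S\cup\{i\}$. The coordinates in $S\setminus\{i\}$ then form a standard normal vector $g$. Let $P^u$ denote the conditional law when coordinate $i$ is set to $u$. After the fixed coordinates are subtracted, the $j$th answer is

$$a_j=\langle b_j,g\rangle+z_{ji}u,$$

where $b_j$ is the restriction of $z_j$ to $S\setminus\{i\}$.

Let $w_j$ be the solution of least norm of the equations $\langle b_l,w\rangle=z_{li}$, $l\le j$, with $w_0=0$. Put $L_j=|w_j|^2$, or $L_j=\infty$ if there is no solution. The sequence $L_j$ is nondecreasing, and $L_j$ is determined before the $j$th answer is received. Write $L=L_k$ and $G=\{L\le1\}$.

*Step 1: reduction to a normal shift.* Call step $j$ active if $L_j\le1$ and $b_j\notin\operatorname{span}(b_1,\dots,b_{j-1})$. At an active step, let $e_j$ be the new Gram-Schmidt unit vector. Then $w_j=w_{j-1}+c_je_j$ for some $c_j$, and we set

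$$\zeta_j=\langle e_j,g\rangle+uc_j.$$

At any other step, set $c_j=0$ and let $\zeta_j$ be a fresh standard normal variable. As long as $L_j\le1$,

$$a_j=\langle b_j,g+uw_j\rangle=\sum_{l\le j,\ l\text{ active}}\langle b_j,e_l\rangle\zeta_l.$$

By induction, $c_j$ is a function of $\zeta_1,\dots,\zeta_{j-1}$, while $1_G$ and $\varphi1_G$ are functions of $\zeta=(\zeta_1,\dots,\zeta_k)$. None of these functions involves $u$. Under $P^u$, the law of $\zeta_j$ given its predecessors is $\mathcal N(uc_j,1)$.

Fix $v\in\mathbb R$ and put $x=u-v$. The likelihood ratio of $\zeta$ under $P^u$ with respect to $P^v$ is

$$Z=\exp(xA-x^2V/2),\qquad A=\sum_jc_j(\zeta_j-vc_j),\qquad V=\sum_jc_j^2\le L\wedge1.$$

*Step 2: $E^u\varphi$ is nearly affine in $u$.* Let $\eta(v)=E^v(L\wedge1)$. Then $E^vA=0$, $E^vA^2=E^vV\le\eta(v)$, and $P^v(G^c)\le\eta(v)$. In the identity

$$Z-1-xA=(Z-1-\log Z)-x^2V/2,$$

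the bracket is nonnegative and has mean $x^2E^vV/2$. Hence $E^v|Z-1-xA|\le x^2\eta(v)$.

Now $E^u(\varphi1_G)=E^v(Z\varphi1_G)$ and $0\le E^u(\varphi1_{G^c})\le E^v(Z1_{G^c})$. By the Cauchy-Schwarz inequality,

$$\begin{aligned}|E^u\varphi-E^v(\varphi1_G)-xE^v(A\varphi1_G)|&\le E^v|Z-1-xA|+P^v(G^c)+|x|\,E^v(|A|1_{G^c})\\&\le(1+|x|+x^2)\,\eta(v).\end{aligned}$$

For $|v|\le1$, we have $1+|x|+x^2\le\frac92(1+u^2)$. The measure $\gamma_i$ annihilates affine functions, so

$$\Big|\int E^u\varphi\,\gamma_i(du)\Big|\le\tfrac92\kappa\,\eta(v),\qquad|v|\le1.$$

The standard normal law gives $[-1,1]$ probability greater than $2/3$. Average over $v$ and then over the conditioning variables. This bounds the absolute value of the $i$th term of (5) by

$$7\kappa\,E_t(L\wedge1\mid i\in S).$$

*Step 3: summation over $i$.* Let $\Pi$ be the orthogonal projection in $\mathbb R^S$ onto the span of the restrictions of $z_1,\dots,z_k$ to $S$. Let $i\in S$. The vectors in $\ker\Pi$ with $i$th coordinate one are exactly those of the form $(-w,1)$, where $w$ solves the $k$ equations above. Therefore $1-\Pi_{ii}=1/(1+L)$, including when $L=\infty$, and so $L\wedge1\le2\Pi_{ii}$. It follows that

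$$\Big|\frac d{dt}E_t\varphi\Big|\le\frac{14\kappa}{\varepsilon}\,E_t\sum_{i\in S}\Pi_{ii}\le\frac{14k\kappa}{\varepsilon}.$$

Integration over $t$ completes the proof. ∎

### A.2 *Proof of Lemma 3.2*

Let $\tau=h_x^d$, and let $\lambda$ be the law of $K_x(U)$ for $U$ uniform on $[-1,1]^d$. Its mean is $\mu=2^{-d}$. Condition on the responses and put $\theta_i=H_\xi'(Y_i)$. For large $n$, we have $\chi=1$ on the window. By (4), the weights are then independent with laws

$$\nu_i=\delta_0+\tau(1+\theta_i)(\lambda-\delta_0).$$

By A4 and a change of variables, $\lambda$ dominates a positive multiple of Lebesgue measure on some interval $[u_0-2\rho,u_0+2\rho]$. Let $p$ be the triangular law on $[u_0-\rho,u_0+\rho]$, and let $p_t$ be its translate by $t$. Put $\sigma=\rho(\log N)^{-1/2}$ and $\Gamma=\mathcal N(u_0,\sigma^2)$. Let $\Gamma^\circ$ be $\Gamma$ conditioned on $[u_0-2\rho,u_0+2\rho]$. The total variation distance between $\Gamma$ and $\Gamma^\circ$ is at most $N^{-2}$. The measures $p$ and $\sigma\Gamma^\circ$ have uniformly bounded densities, so there is a constant $\beta>0$ with

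$$\beta p+\beta\sigma\Gamma^\circ\le\lambda/2.$$

Define

$$\nu_i^*=\nu_i+\tau\beta\sigma(\Gamma-\Gamma^\circ).$$

These are probability laws, and their product is within distance $n\tau N^{-2}=N^{-1}$ of the product of the $\nu_i$. Let $\nu^0$ be the law $\nu_i^*$ for $\theta_i=0$. It dominates $\tau\beta p+\tau\beta\sigma\Gamma$. Hence

$$\nu_i'=\nu^0+\tau\beta(p_{t_i}-p),\qquad t_i=\mu\theta_i/\beta,$$

is also a probability law.

Both $\nu_i^*$ and $\nu_i'$ dominate $\tau\beta\sigma\Gamma$, and both have mean equal to that of $\nu^0$ plus $\tau\mu\theta_i$. The measure $|\nu_i^*-\nu_i'|$ has mass at most $C\tau\delta$ and is supported in a fixed bounded interval. Lemma 3.1 therefore applies with $\varepsilon=\tau\beta\sigma$ and $\kappa\le C\tau\delta\sigma^{-2}$. It shows that replacing the $\nu_i^*$ by the $\nu_i'$ changes the law of the output by at most $Ck\delta\sigma^{-3}$.

Weights with laws $\nu_i'$ can be written as $W_i'=W_i^0+I_it_i$. Here $W_i^0\sim\nu^0$, and $I_i$ indicates that $W_i^0$ was drawn from the component $\tau\beta p$. The law of $(Y_i,W_i^0,I_i)_{i\le n}$ does not depend on $\xi$, so these variables can be included in the seed. Finally,

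$$\sum_iz_iW_i'=\sum_iz_iW_i^0+\frac\mu\beta\sum_{l=1}^M\xi_l\sum_iz_iI_iH_l'(Y_i).$$

Thus each sum is obtained from one linear measurement of $\xi$. ∎

### A.3 *Proof of (3) and an interpolation bound*

Symmetrize, order the terms by $Y_i$, and apply Doob's inequality. This gives

$$E\sup_y\Big|\sum_i\big[W_i1\{Y_i\le y\}-EW_i1\{Y_i\le y\}\big]\Big|\le4(nEW_1^2)^{1/2}\le CN^{1/2}.$$

By A2 and A3, $nEW_11\{Y_1\le y\}=N\{f_X(0)F(y)+O(h_x^r)\}$ uniformly in $y$, where $f_X$ is the density of $X$. Taking $y=1$ treats the denominator in (2). Together with A5, this proves the bound on $\Delta$ for $h_y=0$. Convolution in $y$ multiplies this bound by at most $\int|K|$ and adds $O(h_y^r)$. Lastly, $|\hat m_L-m_L|\le3\|J\|_\infty\Delta$ by (1). This proves (3).

For later use, divide $[-1,2]$ into $\ell$ equal cells. Let $G$ be the piecewise polynomial of degree $r$ that interpolates $\hat F$ at $r+1$ equally spaced points in each cell, and put $D=\hat F-G$. The interpolation operator is bounded in the supremum norm, and $F$ has $s$ bounded derivatives. Hence

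$$\|D\|_\infty+\|G-F\|_\infty\le Ce_\ell,\qquad e_\ell=\ell^{-s}+\Delta. \tag{6}$$

### A.4 *Proof of Theorem 3.3*

We first treat the noiseless problem. The prior is bounded, which avoids the logarithmic loss that a normal prior would cause under A2.

**LEMMA A.1** *Let $\xi\in\mathbb R^M$ have independent coordinates with density proportional to $(1-t^2)_+^4$. Let $Q\in C^2(\mathbb R^M)$ have a Hessian with eigenvalues in $[1,\Lambda]$. There is $c=c(\Lambda)>0$ such that the output $\check Q$ of any $k$-step linear algorithm with $k\le M/2$ satisfies*

$$P\{|\check Q-Q(\xi)|\ge c\sqrt M\}\ge c.$$

*Proof.* Fix the seed. Write the density of $\xi$ as $e^{-V}$, where $V(\xi)=\sum_lv(\xi_l)$. Then $v''>0$, and $\iota=Ev'(\xi_1)^2=Ev''(\xi_1)$ is finite. Given the answers, $\xi$ has a compactly supported $C^2$ density $\varrho\propto e^{-V}$ on an affine subspace. Its direction space $S$ has dimension at least $M/2$. All integrations by parts below take place in this affine subspace.

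Let $\bar\xi$ be the conditional mean. Integration by parts gives $E\langle\xi-\bar\xi,\nabla V\rangle=E\dim S\ge M/2$. Since $E|\nabla V|^2=\iota M$, it follows that $E|\xi-\bar\xi|^2\ge M/(4\iota)$. Let $\xi'$ be a conditionally independent copy of $\xi$, and put $u=(\xi-\xi')/2$. Then

$$\pm u\in\mathcal C:=S\cap[-1,1]^M,\qquad E|u|^2\ge M/(8\iota).$$

Let $U(\xi)$ be the point of $\mathcal C$ nearest to $\nabla Q(\xi)$, and put $R(\xi)=\langle U(\xi),\nabla Q(\xi)\rangle$. The field $U$ takes values in $S$ and is $\Lambda$-Lipschitz. Moreover,

$$R(\xi)\ge\max_{w\in\mathcal C}\big\{\langle w,\nabla Q(\xi)\rangle-|w|^2/2\big\}\ge0.$$

Take $w=u$ at $\xi$ and $w=-u$ at $\xi'$. Strong convexity yields

$$R(\xi)+R(\xi')\ge\langle u,\nabla Q(\xi)-\nabla Q(\xi')\rangle-|u|^2\ge|u|^2.$$

Because $|u|^2\le M$, we conclude that

$$E(R\wedge M)\ge M/(16\iota). \tag{7}$$

Put $A=\operatorname{div}(\varrho U)/\varrho$, and let $U'$ be the Jacobian of $U$ along $S$. The usual second-moment identity for a divergence gives

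$$EA^2=E\Big[\operatorname{tr}\{(U')^2\}+\sum_lv''(\xi_l)U_l^2\Big]\le(\Lambda^2+\iota)M.$$

For smooth $U$, this identity follows from two integrations by parts, and it extends to Lipschitz $U$ by mollification. The inequality uses $|U_l|\le1$.

Let $[t]_\eta$ denote $t$ clipped to $[-\eta,\eta]$. The output $\check Q$ is constant on the affine subspace, so one more integration by parts gives

$$E\big[R\,1\{|Q-\check Q|<\eta\}\big]=-E\big([Q-\check Q]_\eta A\big)\le\eta\{(\Lambda^2+\iota)M\}^{1/2}.$$

Choose $\eta$ so that the right side equals $M/(32\iota)$. Comparison with (7) gives $P(|Q-\check Q|\ge\eta)\ge1/(32\iota)$. ∎

*Proof of (i).* There is a closed interval in $(a,1-a)$ on a neighbourhood of which $J'\ge c>0$. Divide it into $M=2k$ cells of width $\omega\asymp1/k$, with left endpoints $y_l$. Fix a nonzero function $\psi\ge0$ in $C^s$, supported in $[0,1]$, whose derivatives up to order $s$ are bounded by one. Set

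$$H_l(y)=\omega^s\psi\{(y-y_l)/\omega\}. \tag{8}$$

We take $\psi$ small enough that $y\pm H_l(y)$ stays in the above neighbourhood. For $\xi\in[-1,1]^M$, we have $f_{H_\xi}\in\mathcal P$ and $\|H_\xi'\|_\infty\le\omega^r$. By (1),

$$-m_L=\text{const}+\sum_l\int_{y_l}^{y_l+\omega}\Phi\{y+\xi_lH_l(y)\}\,dy. \tag{9}$$

The second derivative of the $l$th term is $\int J'\{y+\xi_lH_l(y)\}H_l^2(y)\,dy$, which lies between $c\omega^{2s+1}$ and $C\omega^{2s+1}$. Extend each term quadratically outside $[-1,1]$, rescale, and apply Lemma A.1. Every $k$-step linear algorithm then errs by at least

$$c\,\omega^{2s+1}\sqrt M\asymp k^{-(2r+5/2)}$$

with probability at least $c$ under the prior.

By Lemma 3.2, the corresponding probability for a $k$-sum procedure is smaller by at most

$$Ck^{1-r}(\log N)^{3/2}+N^{-1}\le C(\log N)^{-1/2},$$

because $r\ge2$ and $k\ge(\log N)^2$. The supremum over $\mathcal P$ is at least the prior average, which proves (i).

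*Proof of (ii).* Use $G$ and $D$ from (6), and let $U_1,\dots,U_\ell$ be independent and uniform on $[-1,2]$. Put $R=\Phi(\hat F)-\Phi(G)-J(G)D$ and

$$\check m=T(G)-\int_{-1}^2J(G)D\,dy-\frac3\ell\sum_{j=1}^\ell R(U_j). \tag{10}$$

Once the denominator in (2) is known, $\int J(G)\hat F\,dy$ requires a single kernel sum, with coefficients

$$z_i=\int_{-1}^2J\{G(y)\}K_I\{(y-Y_i)/h_y\}\,dy.$$

Thus (10) uses at most $(r+2)\ell+2$ sums, and we may take $\ell\asymp k$. Given the data, $\check m$ has mean $\hat m_L$. Since $J$ is Lipschitz, $\|R\|_\infty\le Ce_\ell^2$, so the conditional standard deviation is at most $Ce_\ell^2\ell^{-1/2}$. The stated bound follows from (3).

If $J\in C^s$, let $\Pi$ be the $L^2$ projection onto the piecewise polynomials of degree $r$, and use $G=\Pi\hat F$. This requires $(r+1)\ell$ fixed sums, and (6) still holds. Replace $J(G)$ by $\Pi J(G)$ in both $R$ and (10). The integral in (10) then vanishes by orthogonality, so no adaptive sum is needed, and the conditional mean is unchanged. Moreover,

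$$\|J(G)-\Pi J(G)\|_\infty\le C\|G-F\|_\infty+\|J(F)-\Pi J(F)\|_\infty\le Ce_\ell.$$

Hence the bound $\|R\|_\infty\le Ce_\ell^2$ persists. ∎

### A.5 *Proof of Theorem 3.4*

*Proof of (i).* We perturb the cdf at $k+1$ scales, so that the position of a quantile at one scale selects the relevant coefficient at the next. The argument follows the pattern of pointer chasing (Nisan and Wigderson, 1993).

Let $J$ have a jump $\beta\ne0$ at $\alpha$. Choose $0<\rho<a/2$ so that $J$ has no other jump in $[\alpha-\rho,\alpha+\rho]$, and measure $y$ from $\alpha$. If $H$ is supported in $[-\rho,\rho]$, with $\int H=0$ and $\|H'\|_\infty\le1/2$, then (1) gives

$$m_L=\text{const}-\beta R(H),\qquad R(H)=\int_{-\rho}^\rho\{y+H(y)\}_+\,dy.$$

*The prior.* Put $L=\log N$, $\eta=1/L$, and $m=k+1$. Choose a smooth $\psi$ that is supported in $[0,1]$ and odd about $1/2$, with

$$0\le\psi\le1\text{ on }[0,\tfrac12],\qquad\psi=1\text{ on }[\eta,\tfrac12-\eta],\qquad\|\psi^{(l)}\|_\infty\le CL^l\quad(l\le s).$$

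Define

$$\omega_1=L^{-(s+3)},\qquad A_j=\omega_j^{s+1},\qquad\omega_{j+1}=A_j\omega_j.$$

The cells of level $j$ are the intervals $\omega_j[l-\frac14,l+\frac34)$, $l\in\mathbb Z$. Attach an independent standard normal coefficient $g_{jl}$ to each cell, and let

$$H(y)=\sum_{j=1}^m\sum_lA_jg_{jl}\,\psi\big(y/\omega_j-l+\tfrac14\big),$$

where only cells contained in $[-\rho,\rho]$ enter the sum.

Since $s+2=r+3$ and $c_0\log(r+3)<1$,

$$\omega_{m+1}=L^{-(s+3)(s+2)^m}=N^{-o(1)}. \tag{11}$$

Thus at most $N$ coefficients enter $H$ for large $n$. The event $\Omega$ that all of them lie in $[-L,L]$ has probability tending to one. On $\Omega$, the derivatives of $H$ up to order $s$ are bounded by $CL^{s+1}\sum_j\omega_j\le CL^{-2}$. Hence $f_H\in\mathcal P$, and the error in Lemma 3.2 tends to zero. It therefore suffices to prove the lower bound under this prior for deterministic $k$-step linear algorithms acting on the coefficients.

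*The position of the quantile.* Set $q_0=0$. Let $g_j^*$ be the coefficient of the level-$j$ cell containing $q_{j-1}$. Let $\sigma_j$ be $+1$ or $-1$ according as $q_{j-1}$ lies in the first or second half of that cell. Put

$$q_j=q_{j-1}-\sigma_jA_jg_j^*.$$

Call a point of a cell *interior* if its relative position is at distance at least $3\eta$ from $\{0,\frac12,1\}$.

Suppose that $\Omega$ holds and that each $q_{j-1}$, $j\le m$, is interior to its level-$j$ cell. Then $|q_m-q_{j-1}|\le2LA_j\le\eta\omega_j$. Consequently, level $j$ contributes exactly $\sigma_jA_jg_j^*$ to $H(q_m)$. It follows that $q_m$ is the unique zero of the increasing function $y+H(y)$.

*What the algorithm learns.* For $0\le j\le k$, let $\mathcal F_j$ be generated by the first $j$ answers and all coefficients of levels $1,\dots,j$. Given $\mathcal F_j$, the coefficients of higher levels are normal with covariance $I-\Pi_j$. Here $\Pi_j$ projects onto the span of the first $j$ measurement vectors, restricted to those levels.

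Call a cell of level $j+1$ *watched* if its diagonal entry in $\Pi_j$ exceeds $1/2$. There are at most $2k$ watched cells of that level. They are determined by $\mathcal F_{j-1}$, because the $j$th measurement vector depends only on the earlier answers.

Let $G_j\in\mathcal F_j$ be the event that, for every $l\le j$, the point $q_l$ is interior to an unwatched cell of level $l+1$. The event $G_0$ always holds for large $n$. On $G_{j-1}$, the law of $q_j$ given $\mathcal F_{j-1}$ is normal with standard deviation at least $A_j/\sqrt2$, so its density is at most $1/A_j$. The conditional probability that $q_j$ falls in a watched cell is therefore at most $2k\omega_{j+1}/A_j=2k\omega_j$.

By unimodality, the relative position of $q_j$ in its level-$(j+1)$ cell has density at most $1+\omega_{j+1}/A_j\le2$. Hence $q_j$ fails to be interior with conditional probability at most $24\eta$. Altogether,

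$$P(G_k)\ge1-k(2k\omega_1+24\eta)\to1.$$

*The remaining uncertainty.* On $G_k\cap\Omega$, we have $R(H)=\int_{q_m}^\rho\{y+H(y)\}\,dy$. Every level-$m$ bump other than the one with coefficient $g_m^*$ either lies to the left of $q_m$ or contributes its full integral, which is zero. Thus $R(H)$ is an $\mathcal F_k$-measurable function evaluated at $g_m^*\in[-L,L]$. The derivative of this function is

$$A_m\omega_m\int_t^1\psi\le-\eta\,\omega_{m+1},$$

where $t\in[2\eta,1-2\eta]$ is the relative position of $q_m$ in its level-$m$ cell.

The output is $\mathcal F_k$-measurable. On $G_k\cap\Omega$, an error below $|\beta|\eta^2\omega_{m+1}$ therefore confines $g_m^*$ to an $\mathcal F_k$-measurable interval of length at most $2\eta$. On $G_k$, the law of $g_m^*$ given $\mathcal F_k$ is normal with variance at least $1/2$, so this event has probability $O(\eta)$. By (11), $|\beta|\eta^2\omega_{m+1}\ge N^{-\epsilon}$ for large $n$. This proves (i).

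*Proof of (ii).* Write $\Phi(u)=\sum_l\beta_l(u-\alpha_l)_+$, with $\alpha_l\in[a,1-a]$. It suffices to compute $\int_{-1}^2(\hat F-\alpha)_+\,dy$ for one such $\alpha$. Let $q=F^{-1}(\alpha)$. By A2, $|F(y)-\alpha|\ge c|y-q|$ on $[-1,2]$. We work on the event $\Delta\le N^{-2/5}$, whose probability tends to one by (3).

Perform $t=\lceil\log\log N\rceil$ bisection steps on the sign of $\hat F-\alpha$. For large $n$, they produce a point $y_0$ with $|y_0-q|\le\epsilon_0:=4\cdot2^{-t}$. Then iterate

$$y_{j+1}=y_j-\frac{\epsilon_j\{\hat F(y_j)-\alpha\}}{\hat F(y_j+\epsilon_j)-\hat F(y_j)},\qquad\epsilon_{j+1}=\max(\epsilon_j^{3/2},N^{-1/3}).$$

Suppose that $|y_j-q|\le\epsilon_j$. The difference quotient equals $F'(q)+O(\epsilon_j+\Delta/\epsilon_j)$, and

$$\hat F(y_j)-\alpha=F'(q)(y_j-q)+O(\epsilon_j^2+\Delta).$$

Hence $|y_{j+1}-q|\le C(\epsilon_j^2+\Delta)\le\epsilon_{j+1}$ for large $n$. After $O(\log\log N)$ steps, we obtain a point $\check q$ within $N^{-1/3}$ of $q$.

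One further sum gives $\int_{\check q}^2(\hat F-\alpha)\,dy$. The functions $(\hat F-\alpha)1\{y\ge\check q\}$ and $(\hat F-\alpha)_+$ agree outside an $O(N^{-1/3})$ neighbourhood of $q$. Inside it, both are $O(N^{-1/3})$. The error is therefore $O(N^{-2/3})$. ∎

### A.6 *Proofs of Theorem 4.1 and Corollary 4.2*

*Proof of Theorem 4.1(i).* Choose a closed interval in $(a,1-a)$ on a neighbourhood of which $J\ge c>0$. Use the functions (8) on $M=4k$ cells, with independent uniform signs $\xi_l$. The condition on $kh_y$ ensures that $2h_y<\omega$.

Reveal all regressors, all responses outside the interval, and the cell containing each remaining response. Since $H_l'$ integrates to zero over its cell, the law of this information does not depend on $\xi$. Given this information, the pairs consisting of $\xi_l$ and the responses in cell $l$ are independent over $l$.

The values $\hat F(y)$ and $\hat F'(y)$ are determined once we also reveal the pairs for the cells that meet $[y-h_y,y+h_y]$. There are at most two such cells. After $k$ nodes, at least $2k$ signs thus remain independent and uniform.

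By (9), $m_L=\text{const}+\sum_lt_l\xi_l$, with $|t_l|\ge t:=c\omega^{s+1}$. Erdős (1945) showed that a sum of $j$ such terms falls in any open interval of length $2t$ with probability at most $2^{-j}\binom j{\lfloor j/2\rfloor}\le j^{-1/2}$. Hence the conditional probability that $|\check m-m_L|<c't\sqrt k$ is at most $(2c'\sqrt k+1)/\sqrt{2k}$. This is at most $3/4$ for a small constant $c'$. Since $t\sqrt k\asymp k^{-(r+3/2)}$, the claim follows.

*Proof of Theorem 4.1(ii).* With $G$ from (6) and $U_j$ as in (10), take

$$\check m=T(G)-\frac3\ell\sum_{j=1}^\ell\big[\Phi\{\hat F(U_j)\}-\Phi\{G(U_j)\}\big].$$

This uses at most $(r+2)\ell$ nodes. Given the data, its mean is $\hat m_L$ and its standard deviation is at most $Ce_\ell\ell^{-1/2}$. Take $\ell\asymp k$ and apply (3). ∎

*Proof of Corollary 4.2.* The first assertion follows from parts (ii) of Theorems 3.3, 3.4, and 4.1. The second follows, for $m_L$, from parts (i). In Theorem 3.3, replace $k$ by $\max\{k,\lceil(\log N)^2\rceil\}$, which is still $o(k^*)$. In Theorem 4.1, $kh_y\to0$ because $h_y=o(N^{-1/(2r)})$ by A5. By (3), the assertion for $\hat m_L$ is equivalent to that for $m_L$. ∎
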